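# Fluctuations in lost-sales inventory systems: Exact variance and sharp concentration for base-stock policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random cost of running a base-stock policy in a periodic-review inventory system with lost sales and lead time $L$. Learning algorithms for this system rely on concentration bounds for that cost. At the optimal level, the bound of Agrawal and Jia allows deviations of order $L^2\sqrt N$ over $N$ periods. We ask how large the deviations really are.

For exponential demand, with or without an atom at zero, we compute the long-run cumulant generating function of sales for every lead time and every level. This gives a closed form for the variance of the cost, shows that the true order is $L^{1/4}\sqrt N$, and yields a matching concentration inequality. When lost sales are expensive, the same law holds for every light-tailed demand distribution, with an explicit constant that depends only on the demand variance.

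## 1 Introduction

Inventory policies are usually evaluated by running them and averaging the observed costs. How long a run must be depends on the variance of the accumulated cost. With lost sales and a lead time, this variance is hard to guess. Under a base-stock policy, a stockout reduces the next order, which can cause another stockout one lead time later, and so on.

Agrawal and Jia [1] controlled this memory by proving that the starting state changes the total cost of level $x$ by only $O(Lx)$. They deduced that the cost of $N$ periods is within about $Lx\sqrt N$ of its long-run value. That estimate sets the width of the confidence intervals in their learning algorithm. The optimal level is typically of order $L$, so the bound is of order $L^2\sqrt N$.

We determine the true size of these fluctuations. The mean cost per period stays bounded as $L$ grows, so one might expect the same of the variance per period. In fact it grows like $\sqrt L$.

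The reason is that cumulative sales solve a shortest-path problem on a cylinder of circumference $L+1$, and such problems are expected to follow Kardar–Parisi–Zhang (KPZ) scaling. We show that sales have variance of order $L^{-3/2}$ per period, far below that of demand. But each unit not sold adds $L+1$ periods of holding cost, which multiplies this variance by about $L^2$.

**Organization.** The remainder of this section gives the model, the results and related work. Section 2 develops tools for general demand. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes. Two longer proofs are in the appendices.

### 1.1 Problem formulation

We use the model of [1]. Fix a lead time $L\ge1$, put $n=L+1$, and fix a base-stock level $x>0$. Demands $d_t\ge0$ are i.i.d. with distribution $F$, mean $\mu$ and variance $\nu^2<\infty$.

The policy reorders what it sells. If $y_t$ denotes sales and $I_t$ the stock on hand, then
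$$I_t=x-(y_{t-L}+\dots+y_{t-1}),\qquad y_t=\min(I_t,d_t).$$
The state is $\mathbf s_t=(I_t,y_{t-L},\dots,y_{t-1})$. The initial state $\mathbf s_1$ is any nonnegative vector with sum $x$.

With holding cost $h>0$ and lost-sales penalty $p>0$, the observed cost (the pseudo-cost of [1]) is
$$C_t=h(I_t-y_t)-py_t.$$
The true cost is $C_t+pd_t$. Define cumulative sales $Y_t$, for $t\ge -L$, by $Y_0=0$ and $Y_t-Y_{t-1}=y_t$. Set
$$\bar y(x)=\lim_{N}\frac{\mathbb E Y_N}N,\qquad \sigma^2(x)=\lim_N\frac{\operatorname{Var}Y_N}N,\qquad \psi(\theta)=\lim_N\frac{\log\mathbb Ee^{\theta Y_N}}N,$$
$$g^x=\lim_N\frac1N\,\mathbb E\sum_{t=1}^NC_t,\qquad \Sigma^2(x)=\lim_N\frac1N\operatorname{Var}\sum_{t=1}^NC_t .$$
Section 2 shows that these limits exist whenever $F(x/n)>0$, and that $(\sum_{t\le N}C_t-Ng^x)/\sqrt N$ is then asymptotically normal with variance $\Sigma^2(x)$. We write $x^*$ for any minimizer of $g^x$ over $x\ge0$.

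### 1.2 Main results

Call the demand *$q$-exponential* if $\mathbb P(d>y)=qe^{-y}$ for all $y\ge0$, where $0<q\le1$. Put $r=1-q$. The case $q<1$ satisfies the assumption $F(0)>0$ of [1]. Define
$$M(z)=\mathbb Ee^{-zd}=\frac{1+rz}{1+z},\qquad \rho(z)=-\frac{M'(z)}{M(z)}=\frac q{(1+z)(1+rz)},$$
$$\Phi(z)=\frac{e^{xz}M(z)^n}{1-M(z)}=\frac{e^{xz}(1+rz)^n}{qz(1+z)^L}.$$
For $m\ge1$ let
$$a_m=\oint\Phi(z)^m\frac{dz}{2\pi i},\qquad b_m=\oint\rho(z)\Phi(z)^m\frac{dz}{2\pi i},$$
where the contour encloses $0$ and $-1$, the only poles of the integrands.

**Theorem 1 (Exact solution).** *For $q$-exponential demand, every $L\ge1$, every $x>0$, and all real $\omega$ near $0$,*
$$\psi\Big(-\sum_{m\ge1}\frac{a_m}m\omega^m\Big)=-\sum_{m\ge1}\frac{b_m}m\omega^m. \tag{1}$$
*In particular,*
$$\bar y(x)=\frac{b_1}{a_1},\qquad \Sigma^2(x)=(p+nh)^2\,\frac{a_2b_1-a_1b_2}{a_1^3}.$$
*If $q=1$ and $S_k=d_1+\dots+d_k$, then*
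$$a_1=\mathbb P(S_L\le x),\quad b_1=\mathbb P(S_{L+1}\le x),\quad a_2=\mathbb E(2x-S_{2L})^+,\quad b_2=\mathbb E(2x-S_{2L+1})^+.$$

Thus the variance is given by newsvendor quantities at twice the level and twice the lead time.

To describe long lead times, define for $u>0$
$$J(u)=\frac1{u(1+u)},\qquad w(u)=\frac{J'(u)}{\rho'(u)}=\frac{(1+2u)(1+ru)^2}{qu^2(1+r+2ru)}.$$
Differentiation gives
$$\frac{w'(u)}{w(u)}=\frac2{(1+2u)(1+r+2ru)}-\frac2{u(1+ru)}\le-\frac1{u(1+ru)}. \tag{2}$$
So $w$ decreases from $\infty$ to $r/q$.

**Theorem 2 (Long lead times).** *Fix $q,h,p$ and let the demand be $q$-exponential.*

*(a) Suppose $p/h>r/q$, and let $u^*$ solve $w(u^*)=p/h$. As $L\to\infty$, we have $x^*/L\to\rho(u^*)$ and*
$$\Sigma^2(x^*)\sim\frac{\sqrt\pi}4\,h^2\,|\rho'(u^*)|^{1/2}\,|w'(u^*)|\,\sqrt L .$$
*For $q=1$ the right side is $\frac{\sqrt\pi}2h^2\big(\sqrt{1+p/h}-1\big)^3\sqrt L$.*

*(b) Let $x/L$ lie in a fixed compact subset of $(0,q)$ and let $L$ be large enough. Then $\Sigma^2(x)\asymp\sqrt L$. For every initial state, every $N$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
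$$\Big|\sum_{t=1}^NC_t-Ng^x\Big|\le C\Big(L^{1/4}\sqrt{N\log(2/\delta)}+L^{3/2}\log(2/\delta)+L^2\Big).$$
*The constant $C$ depends only on $q,h,p$ and the compact set.*

**Theorem 3 (General demand).** *Fix any $F$ with $\nu>0$ and $\mathbb Ee^{\epsilon d}<\infty$ for some $\epsilon>0$. Let $L\to\infty$ with $p/h\ge L^{2/3}\log^2L$ and $p/h=o(L)$. Then*
$$\Sigma^2(x^*)\sim\frac{\sqrt\pi}2\,\nu^2\sqrt{h\,p^3L}.$$

*Remark 1.* Passing to the true cost changes the standard deviation of the $N$-period total by at most $p\nu\sqrt N$. This is of lower order in both Theorems 2 and 3.

*Remark 2.* By the central limit theorem, a confidence interval centered at the average observed cost needs width of order $L^{1/4}/\sqrt N$ in the setting of Theorem 2. Part (b) attains this width once $N\ge L^{7/2}$. This is a statement about realized costs, and we do not claim a lower bound on expected regret.

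### 1.3 Comparison to related work

The closest inventory result is the concentration lemma of [1], which amounts to $\Sigma^2(x)=O(L^2x^2)$. This is $O(L^4)$ where Theorem 2 gives $\Theta(\sqrt L)$. Later guarantees for learning in this model also carry polynomial factors in the lead time or the bias span [2, 18].

The steady state under exponential demand goes back to Karlin and Scarf [13]. Convexity of $g^x$ is due to Janakiraman and Roundy [12], and the ergodicity argument in Lemma 2 is that of Huh et al. [11]. Arlotto and Steele [3] prove a central limit theorem for costs in a different inventory model with delays. We know of no earlier formula, or sharp order in $L$, for the long-run variance in the present model.

Our methods come from the study of random growth. Min-plus recursions such as (3) below are standard in queueing [4]. Martin [16] showed that $q$-exponential weights are solvable for the planar version of our path problem and computed its time constant, which corresponds to our limit of $g^{x^*}$.

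For the exclusion process on a ring, Derrida, Evans and Mukamel [8] found the variance of the current, and Derrida and Lebowitz [9] found all its cumulants. Theorem 1 adapts the Bethe ansatz of [9], with a determinant of the kind used by Schütz [17]. Dunlap, Gu and Komorowski [10] proved the analogous order of variance for the KPZ equation on a torus.

These results all concern special distributions. For Theorem 3 we use strong approximation, as Bodineau and Martin [6] and Baik and Suidan [5] did for thin rectangles. Its error grows with the horizon, and our horizon is infinite. The new step is to show that one short block already determines the long-run variance. This combines a comparison with a stationary system, in the style of Cator and Pimentel [7], with the curvature of $g^x$.

## 2 Shortest-path formulation and some key technical results

### 2.1 From costs to shortest paths

Since $I_t=x-(Y_{t-1}-Y_{t-n})$, cumulative sales satisfy
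$$Y_t=\min(Y_{t-1}+d_t,\;Y_{t-n}+x). \tag{3}$$

Extend the demands to all $t\in\mathbb Z$. A *path* on $\mathbb Z$ consists of *steps* $t-1\to t$ of weight $d_t$ and *jumps* $t-n\to t$ of weight $x$. Let $G(a,b)$ be the least weight of a path from $a$ to $b$, and call a minimizing path a *geodesic*.

**Lemma 1 (Cost and sales).** *For every initial state and every demand sequence,*
$$\Big|\sum_{t=1}^NC_t-\big(hxN-(p+nh)Y_N\big)\Big|\le hLx.$$
*For $N\ge L$ we also have $0\le G(0,N)-Y_N\le d_1+\dots+d_L$.*

*Proof.* We have $C_t=hx-h(Y_t-Y_{t-n})-py_t$ and
$$\sum_{t=1}^N(Y_t-Y_{t-n})=nY_N-\sum_{i=1}^L(Y_N-Y_{N-i})+\sum_{i=1}^L(Y_0-Y_{-i}).$$
Each of the last two sums lies in $[0,Lx]$. This proves the first claim.

Applying (3) along any path gives $Y_N\le G(0,N)$. Conversely, follow the minimizing terms of (3) backward from $N$ until reaching a time $t_0\in[0,L]$. Then $Y_N\ge G(t_0,N)\ge G(0,N)-(d_1+\dots+d_L)$. ∎

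So $G(0,N)$ may replace $Y_N$ in the definitions of $\bar y$ and $\sigma^2$. The limit $\bar y(x)$ exists by subadditivity. It is concave in $x$, because $G$ is a minimum of affine functions of $x$. Moreover
$$g^x=hx-(p+nh)\bar y(x),\qquad \Sigma^2(x)=(p+nh)^2\sigma^2(x). \tag{4}$$
In particular, $g^x$ is convex.

### 2.2 The cumulant generating function

The vector $(Y_{t-L},\dots,Y_t)$ is a Markov chain on $\{\mathbf v\in\mathbb R^n:v_1\le\dots\le v_n\le v_1+x\}$, with transition operator
$$Pf(\mathbf v)=\mathbb Ef\big(v_2,\dots,v_n,\min(v_n+d,\,v_1+x)\big).$$
Up to a common shift of its coordinates, $\mathbf v$ is the inventory state $\mathbf s$.

Let $B_\theta$ be the space of functions $f(\mathbf v)=e^{\theta v_n}\phi(\mathbf s)$ with $\phi$ continuous. On $B_\theta$, the operator $P$ acts as
$$P_\theta\phi(\mathbf s)=\mathbb E\big[e^{\theta y_1}\phi(\mathbf s_2)\mid\mathbf s_1=\mathbf s\big],$$
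which is entire in $\theta$.

**Lemma 2 (Spectral lemma).** *Suppose $F(x/n)>0$.*

1. *The limit $\psi$ exists and is real analytic on $\mathbb R$. For every initial state and real $\theta$, $\;\mathbb Ee^{\theta Y_N}\le e^{N\psi(\theta)+|\theta|x}$.*
2. *For $\theta$ near $0$, the only eigenvalue of $P_\theta$ near $1$ is $e^{\psi(\theta)}$.*
3. *We have $\bar y=\psi'(0)$ and $\sigma^2=\psi''(0)$, and $Y_N$ obeys the central limit theorem.*

*Proof.* Suppose $2L$ consecutive demands are at most $x/n$. Then the last $L$ of them are met in full, and they determine the resulting state. So $P_0$ satisfies Doeblin's condition.

Fix a real $\theta$. Let $\mathcal K$ be the set of positive $f\in B_\theta$ with $f(\mathbf 0)=1$ and $f(\mathbf v)\le e^{|\theta|\|\mathbf v-\mathbf v'\|_\infty}f(\mathbf v')$ for all $\mathbf v,\mathbf v'$. This set is nonempty and convex, and it is compact by Arzelà–Ascoli. For each value of $d$, the update of $\mathbf v$ is nonexpansive in the sup norm. Hence $f\mapsto Pf/Pf(\mathbf 0)$ maps $\mathcal K$ continuously into itself.

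Schauder's theorem gives a positive $\phi$ and a number $\Lambda>0$ with $P_\theta\phi=\Lambda\phi$ and $\max\phi/\min\phi\le e^{|\theta|x}$. Therefore $\mathbb Ee^{\theta Y_N}=P_\theta^N1$ is within a factor $e^{|\theta|x}$ of $\Lambda^N$. This gives $\psi(\theta)=\log\Lambda$ and the stated bound.

The Markov kernel $\Lambda^{-1}\phi^{-1}P_\theta\phi$ dominates a positive multiple of $P_0$, so it too satisfies Doeblin's condition. Thus $\Lambda$ is a simple eigenvalue of $P_\theta$, and the rest of the spectrum lies in a strictly smaller disc. Such an eigenvalue and its projection vary analytically under analytic perturbation, and the separation persists [14, Ch. VII]. This proves (1) and (2) of the lemma.

It also gives $\mathbb Ee^{\theta Y_N}=e^{N\psi(\theta)}(c(\theta)+o(1))$ uniformly for complex $\theta$ near $0$, with $c$ analytic and $c(0)=1$. The last claim follows. ∎

### 2.3 The variance from one finite block

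For $a\le0\le b$, let
$$\Delta(a,b)=G(a,0)+G(0,b)-G(a,b)$$
be the price of forcing the path through $0$. Replacing a jump over $0$ by steps shows that
$$0\le\Delta(a,b)\le d_{1-L}+\dots+d_L. \tag{5}$$
For $N\ge2L$, let $\Delta_N$ be the maximum of $\Delta(a,b)$ over $a\in[-N,-N+L]$ and $b\in[N-L,N]$. We write $\operatorname{sd}$ for standard deviation.

**Lemma 3 (Block lemma).** *If $F(x/n)>0$, then*
$$|\mathbb EG(0,N)-N\bar y|\le\|\Delta_N\|_2,\qquad |\operatorname{sd}G(0,N)-\sigma\sqrt N|\le3\|\Delta_N\|_2 .$$

*Proof.* For $N'\ge N$, a geodesic from $-N'$ to $N'$ visits some $a\in[-N,-N+L]$ and some $b\in[N-L,N]$. The triangle inequality gives $\Delta(-N',N')\le\Delta(a,b)\le\Delta_N$.

The variables $G(-N',0)$ and $G(0,N')$ are independent and have the same law. Hence
$$|\mathbb EG(0,2N')-2\,\mathbb EG(0,N')|\le\|\Delta_N\|_2,\qquad|\operatorname{sd}G(0,2N')-\sqrt2\operatorname{sd}G(0,N')|\le\|\Delta_N\|_2 .$$
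Take $N'=2^kN$, divide by $2^{k+1}$ and $2^{(k+1)/2}$ respectively, and sum over $k\ge0$. ∎

These tools already give an $O(L)$ bound on the variance for general demand.

**Proposition 4.** *If $F(0)>0$ and $x^*>0$, then $\Sigma^2(x^*)\le p\,(p+nh)\,\mathbb E[d^2]$.*

*Proof.* Take $0<x<x^*$, and let $k$ be the number of jumps of a level-$x$ geodesic from $0$ to $N$. Using the same path at level $x^*$ gives
$$\liminf_N\frac{\mathbb Ek}N\ge\frac{\bar y(x^*)-\bar y(x)}{x^*-x}\ge\frac h{p+nh},$$
where the last inequality restates $g^{x^*}\le g^x$.

Replacing $d_t$ by an independent copy $d_t'$ can raise $G(0,N)$ only if the geodesic uses that step, and then by at most $d_t'$. The Efron–Stein inequality gives $\operatorname{Var}G(0,N)\le\mathbb E[d^2]\,\mathbb E[N-nk]$. So $\sigma^2(x)\le\mathbb E[d^2]\,p/(p+nh)$.

By Lemma 3 and (5), $\sigma$ is a uniform limit of continuous functions of $x$. Let $x\uparrow x^*$ and use (4). ∎

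## 3 Exact solution: Proof of Theorem 1

The obstacle to diagonalizing $P$ is the minimum in (3). For $q$-exponential demand, the expectation of an exponential of that minimum splits into one term for each argument. We choose a determinant in which the first term cancels against the neighboring row.

**Lemma 5 (Eigenfunctions).** *Let $z_1,\dots,z_n$ be distinct solutions of $\omega\Phi(z)=1$. Then*
$$f(\mathbf v)=e^{v_n}\det\big[M(z_j)^{-i}e^{-(1+z_j)v_i}\big]_{i,j=1}^n$$
*is a nonzero element of $B_\theta$ and satisfies $Pf=\Lambda f$, where*
$$\theta=-L-\sum_jz_j,\qquad \Lambda=(-1)^L\omega e^{-x}\prod_jM(z_j).$$

*Proof.* Each $M(z_j)$ is nonzero because $\Phi(z_j)\ne0$. Adding $c$ to every $v_i$ multiplies $f$ by $e^{\theta c}$, so $f\in B_\theta$. The expansion of the determinant consists of distinct exponentials with nonzero coefficients, so $f\not\equiv0$.

For $c\ge0$,
$$\mathbb Ee^{-z\min(d,c)}=1-z\int_0^ce^{-zy}qe^{-y}\,dy=M(z)+(1-M(z))e^{-(1+z)c}.$$
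With $W=\min(v_n+d,v_1+x)$, this reads
$$\mathbb E\big[e^We^{-(1+z)W}\big]=e^{v_n}\Big[M(z)e^{-(1+z)v_n}+(1-M(z))e^{-(1+z)(v_1+x)}\Big].$$

By linearity in the last row, $e^{-v_n}Pf(\mathbf v)$ is therefore a determinant. In the column of $z=z_j$, row $i<n$ has entry $M^{-i}e^{-(1+z)v_{i+1}}$, and row $n$ has entry
$$M^{-(n-1)}e^{-(1+z)v_n}+M^{-n}(1-M)e^{-(1+z)x}e^{-(1+z)v_1}.$$
The first summand repeats row $n-1$ and can be dropped. Since $\omega\Phi(z)=1$, the second equals $\omega e^{-x}e^{-(1+z)v_1}$.

Factor out $\omega e^{-x}$ and move this row to the top, which contributes $(-1)^L$. Row $i$ now has entries $M(z_j)^{1-i}e^{-(1+z_j)v_i}$. Factoring $M(z_j)$ from each column gives $Pf=\Lambda f$. ∎

*Proof of Theorem 1.* Fix a circle $\Gamma$ centered at $-1$ that encloses $0$, and also $-1/r$ if $r>0$. For small real $\omega\ne0$ we have $|\omega\Phi|<1$ on $\Gamma$. By the argument principle, $H=1-\omega\Phi$ has as many zeros as poles inside $\Gamma$, namely $n$. As $\omega\to0$ these zeros $z_j$ approach the poles, near which $\Phi'\neq0$. So they are distinct, and Lemma 5 applies.

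Put
$$\Pi(z)=\frac{\prod_j(z-z_j)}{z(1+z)^L}.$$
On and outside $\Gamma$, it has an analytic logarithm with $\log\Pi(z)=\theta/z+O(z^{-2})$. On and inside $\Gamma$, we have $H/\Pi=e^U$ with $U$ analytic. Choose the branch of $U$ so that, on $\Gamma$,
$$-\sum_{m\ge1}\frac{\omega^m}m\Phi^m=\log\Pi+U. \tag{6}$$
Integrating (6) over $\Gamma$ gives $-\sum_ma_m\omega^m/m=\theta$.

Next multiply (6) by $\rho(z)=\frac1{z+1}-\frac1{z+1/r}$ and integrate. The term $\rho\log\Pi$ is analytic outside $\Gamma$ and is $O(z^{-2})$, so it contributes nothing. Hence
$$-\sum_m\frac{b_m}m\omega^m=U(-1)-U(-1/r),$$
where the terms involving $1/r$ are omitted if $r=0$. From the formula for $\Phi$, and from $H(-1/r)=1$,
$$e^{U(-1)}=\frac{(-1)^L\omega e^{-x}q^L}{\prod_j(1+z_j)},\qquad e^{-U(-1/r)}=\Pi(-1/r)=q^{-L}\prod_j(1+rz_j).$$
Their product is $\Lambda$. Thus $\Lambda=\exp(-\sum_mb_m\omega^m/m)$.

As $\omega\to0$ we have $\theta\to0$ and $\Lambda\to1$. Lemma 2 then forces $\Lambda=e^{\psi(\theta)}$, which is (1).

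On $|1+z|>1$, the Laurent coefficients of $\Phi$ in powers of $1+z$ are positive, so $a_m>0$. Differentiating (1) twice at $\omega=0$ gives
$$\bar y=\frac{b_1}{a_1},\qquad\sigma^2=\frac{a_2}{a_1^2}\Big(\frac{b_1}{a_1}-\frac{b_2}{a_2}\Big). \tag{7}$$
With (4), this is the formula for $\Sigma^2$.

Finally, let $q=1$. Then $\Phi^m=e^{mxz}z^{-m}(1+z)^{-mL}$ and $\rho=1/(1+z)$. Laplace inversion gives
$$a_m=\frac{\mathbb E\big[(mx-S_{mL})^{m-1};\,S_{mL}\le mx\big]}{(m-1)!},$$
and the same expression for $b_m$ with $S_{mL+1}$ in place of $S_{mL}$. ∎

## 4 Long lead times: Proof of Theorem 2

We have $\Phi'/\Phi=x-n\rho-J$. So $\Phi$ has a unique critical point $u=u(x)>0$, given by
$$x=n\rho(u)+J(u). \tag{8}$$
This is a decreasing bijection between $u\in(0,\infty)$ and $x\in(0,\infty)$. Put
$$A=-n\rho'(u)-J'(u)=(n+w(u))\,|\rho'(u)|.$$

**Lemma 6 (Saddle-point lemma).** *Fix $q$. Let $L\to\infty$, with $u$ bounded and $u\sqrt n\to\infty$. Then $A\sim n|\rho'(u)|$ and, uniformly in $m\ge1$,*
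$$a_m=(1+o(1))\frac{\Phi(u)^m}{\sqrt{2\pi mA}},\qquad\frac{b_m}{a_m}=\rho(u)+(1+o(1))\frac{|w'(u)|}{2mn^2}.$$

The proof is in Appendix A. Substituting into (7) gives
$$\bar y(x)=\rho(u)+(1+o(1))\frac{|w'(u)|}{2n^2},\qquad\sigma^2(x)\sim\frac{\sqrt\pi}4\,\frac{|\rho'(u)|^{1/2}\,|w'(u)|}{n^{3/2}}. \tag{9}$$

*Proof of Theorem 2(a).* For fixed $u$, equations (4), (8) and (9) give $g^{x(u)}\to hJ(u)-p\rho(u)$. This limit has derivative $|\rho'(u)|(p-hw(u))$, so it is uniquely minimized at $u^*$.

For small $\eta>0$ and large $L$, the level $x(u^*)$ is therefore strictly better than both $x(u^*-\eta)$ and $x(u^*+\eta)$. By convexity, every minimizer lies between the latter two. Hence $u(x^*)\to u^*$, and (4), (8) and (9) give the claims.

For $q=1$, we have $w(u)=(1+1/u)^2-1$ and $|\rho'|^{1/2}|w'|=2u^{-3}$. ∎

*Proof of Theorem 2(b).* By (8), $u$ stays in a compact subset of $(0,\infty)$. So $\Sigma^2\asymp\sqrt L$ by (4) and (9).

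By Lemma 6, both series in (1) converge for $|\omega|<1/\Phi(u)$. Since $\psi$ is real analytic, (1) holds on this whole real interval. Write $\omega=t/\Phi(u)$ with $|t|\le1/2$. The argument of $\psi$ in (1) is
$$\theta(t)=-\frac1{\sqrt{2\pi A}}\sum_{m\ge1}(1+o(1))\frac{t^m}{m^{3/2}}.$$
The terms with $m\ge2$ total at most $(2^{-3/2}+o(1))|t|$. So $\theta(t)$ has the sign of $-t$, and $|\theta(t)|\asymp|t|/\sqrt n$. In particular its range contains $[-c/\sqrt n,c/\sqrt n]$ for some $c>0$. On that range,
$$|\psi(\theta)-\bar y\theta|=\Big|\sum_{m\ge2}\frac{a_m\omega^m}m\Big(\frac{b_m}{a_m}-\frac{b_1}{a_1}\Big)\Big|\le Ct^2n^{-5/2}\le C'\theta^2n^{-3/2}.$$

Lemma 2 and Markov's inequality now give, for $0\le\theta\le c/\sqrt n$,
$$\mathbb P\big(|Y_N-N\bar y|\ge x+\lambda\big)\le2\exp\big(C'Nn^{-3/2}\theta^2-\theta\lambda\big).$$
Optimizing over $\theta$ shows that, with probability at least $1-\delta$,
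$$|Y_N-N\bar y|\le x+C''\Big(n^{-3/4}\sqrt{N\log(2/\delta)}+\sqrt n\log(2/\delta)\Big).$$
Multiply by $p+nh$ and apply Lemma 1. ∎

*Remark 3.* For fixed $t\in(-1,1)$, Lemma 6 also gives
$$\sqrt{2\pi A}\,\theta\to-\sum_m\frac{t^m}{m^{3/2}},\qquad\frac{2n^2\sqrt{2\pi A}}{|w'(u)|}\big(\psi(\theta)-\rho(u)\theta\big)\to-\sum_m\frac{t^m}{m^{5/2}}.$$
This is the scaling function that Derrida and Lebowitz [9] found for the exclusion process.

## 5 General demand: Proof of Theorem 3

We compare two systems, marked by subscripts $F$ and $E$:

- demand $F$ at level $x_F=n\mu-\nu\beta\sqrt n$;
- exponential demand ($q=1$) at level $x_E=n-\beta\sqrt n$.

Throughout this section we assume
$$\beta\to\infty,\qquad\beta\le\frac{2n^{1/6}}{\log n},\qquad N=\lceil n\beta^3\log^2n\rceil. \tag{10}$$

For system $E$, equation (8) reads $\beta\sqrt n=(nu-1/u)/(1+u)$. It follows that $u\sim\beta/\sqrt n$, so Lemma 6 applies. From (8) and (9),
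$$x_E-n\bar y_E\sim\frac{\sqrt n}\beta,\qquad1-\bar y_E\sim\frac\beta{\sqrt n},\qquad\sigma_E^2\sim\frac{\sqrt\pi}{2\beta^3}. \tag{11}$$

The following estimate, proved in Appendix B, says that a block of length $N$ is long enough.

**Lemma 7 (Small forcing cost).** *Under (10), system $E$ satisfies $\|\Delta_N\|_2=O(\sqrt n)$.*

We also use the theorem of Komlós, Major and Tusnády [15]. Suppose i.i.d. variables have mean $0$, variance $1$, and a moment generating function finite near $0$. Their partial sums $T_k$ can be coupled with a Brownian motion $B$ so that, for all $K$ and all $\lambda>0$,
$$\mathbb P\Big(\max_{k\le K}|T_k-B_k|>C\log K+\lambda\Big)\le Ce^{-c\lambda}.$$
The constants depend only on the distribution.

**Lemma 8 (Transfer lemma).** *Under (10),*
$$\bar y_F=\mu-\nu+\nu\bar y_E+O\Big(\frac{\log n}n\Big),\qquad\sigma_F\sim\nu\sigma_E.$$

*Proof.* Since $x_F/n\to\mu$ and $\nu>0$, we have $F(x_F/n)>0$ for large $n$.

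Couple the demands $d_t$ and the exponential demands $e_t$, for $|t|\le n^2$, through a common Brownian motion. Let $D$ be the largest absolute sum of $d_t-(\mu-\nu)-\nu e_t$ over a subinterval. Then $\|D\|_2=O(\log n)$.

The jump weights satisfy $x_F=(\mu-\nu)n+\nu x_E$ exactly. A path from $a$ to $b$ has at most $1+(b-a)/n$ runs of consecutive steps. Hence, for $a,b$ in this range,
$$\big|G_F(a,b)-(\mu-\nu)(b-a)-\nu G_E(a,b)\big|\le\Big(1+\frac{b-a}n\Big)D. \tag{12}$$

For the means, apply Lemma 3 to both systems with block length $n^2$. Its error is $O(n)$ by (5), and the error in (12) has mean $O(n\log n)$. Dividing by $n^2$ gives the first claim.

For the variances, use block length $N$. By (10), $N/n=O(\sqrt n/\log n)$. So for $a,b\in[-N,N]$, the error in (12) is bounded by a single random variable with $L^2$ norm $O(\sqrt n)$. This has two consequences:

- Lemma 7 holds for system $F$ as well.
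- The quantities $\operatorname{sd}G_F(0,N)$ and $\nu\operatorname{sd}G_E(0,N)$ differ by $O(\sqrt n)$.

Lemma 3, applied to both systems, gives
$$|\sigma_F-\nu\sigma_E|=O\big(\sqrt{n/N}\big)=O\big(\beta^{-3/2}/\log n\big).$$
By (11), this is $o(\sigma_E)$. ∎

*Proof of Theorem 3.* Put $\beta=c\sqrt{nh/p}$ with $c\in[\frac12,\frac32]$. The hypotheses imply (10) for large $n$. By (4), (11) and Lemma 8,
$$g^{x_F}+p\mu=h(x_F-n\bar y_F)+p(\mu-\bar y_F)=\nu\sqrt{hp}\,\Big(\frac1c+c+o(1)\Big)+O(h\log n).$$
The last term is $o(\sqrt{hp})$. Since $c+1/c$ is uniquely minimized at $c=1$, convexity of $g^x$ shows that every optimal level has $c\to1$. At such a level,
$$\Sigma^2(x^*)\sim(nh)^2\,\nu^2\,\frac{\sqrt\pi}2\Big(\frac p{nh}\Big)^{3/2}\sim\frac{\sqrt\pi}2\,\nu^2\sqrt{hp^3L}.\qquad∎$$

## 6 Conclusions

The cost of the best base-stock policy fluctuates on the scale $L^{1/4}\sqrt N$. We proved this, with the exact constant, for $q$-exponential demand at fixed cost parameters. We also proved it for all light-tailed demand when $L^{2/3}\log^2L\le p/h=o(L)$.

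For a general distribution with $p/h$ fixed, we have proved only $\Sigma^2(x^*)=O(L)$. We expect the order $\sqrt L$ there too, for demand with a regular density. Our argument does not reach that case, because the coupling error in (12) then exceeds the fluctuations being measured.

## A Proof details for Lemma 6

Constants here depend only on $q$ and the upper bound on $u$. We have $|\rho'(u)|\asymp1$ and $w(u)\asymp u^{-2}=o(n)$, so $A\sim n|\rho'(u)|$. By (2), $|w'(u)|\asymp u^{-3}$.

**Decay on the contour.** Integrate over $z=-1+(1+u)e^{i\vartheta}$ with $|\vartheta|\le\pi$. Put $\zeta=z-u$, so that $|\zeta|\asymp|\vartheta|$. Since $M=r+q/(1+z)$, on this circle
$$|M(z)|\le M(u),\qquad|M'(z)|=|M'(u)|,\qquad|1-M(z)|\ge1-M(u).$$
Also $x\ge n\rho(u)\ge cn$. The factor $e^{mxz}$ therefore gives
$$|\Phi(z)^m|+|\rho(z)\Phi(z)^m|\le C\,\Phi(u)^me^{-cmn\vartheta^2}. \tag{13}$$

**Local expansions.** Define
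$$\Xi(z)=\frac{\Phi'(z)}{\Phi(z)}=-n\big(\rho(z)-\rho(u)\big)-\big(J(z)-J(u)\big),$$
$$R(z)=\rho(z)-\rho(u)-\frac{\rho'(u)}A\Xi(z)=\frac{\rho'(u)\big(J(z)-J(u)\big)-J'(u)\big(\rho(z)-\rho(u)\big)}A.$$

On the half circle $|\vartheta|\le\pi/2$, we have $|z|\ge u$, $|1+z|\ge1$ and $|1+rz|\ge q$. The functions $\rho$ and $J$ are sums of simple fractions. So their Taylor remainders of order $k$ at $u$ are $O(|\zeta|^k)$ and $O(u^{-k-1}|\zeta|^k)$ respectively. Thus, on this half circle,
$$\Xi=A\zeta+O\big((n+u^{-3})|\zeta|^2\big),\qquad R=\frac{\rho'(u)^2w'(u)}{2A}\zeta^2+O\Big(\frac{|\zeta|^3}{nu^4}\Big). \tag{14}$$

**The coefficient $a_m$.** Our hypotheses give $(n+u^{-3})n^{-3/2}\to0$. Substitute $\vartheta=t/((1+u)\sqrt{mA})$. Integrating the first expansion in (14) shows that $m\log(\Phi(z)/\Phi(u))\to-t^2/2$ for each fixed $t$, uniformly in $m$. Dominated convergence, justified by (13), gives the formula for $a_m$.

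**The ratio $b_m/a_m$.** Write $\langle f\rangle=a_m^{-1}\oint f\,\Phi^m\frac{dz}{2\pi i}$. By (13), a term that is $O(|\zeta|^3)$ on the near half circle contributes $O((mn)^{-3/2})$. The far half circle contributes at most $n^Ce^{-c'mn}$ to each average below, which is negligible.

Since $(\Phi^m)'=m\,\Xi\,\Phi^m$, integration by parts gives
$$\langle\Xi\rangle=0,\qquad\langle\zeta\,\Xi\rangle=-\frac1m.$$
The second identity and (14) give $\langle\zeta^2\rangle=-(1+o(1))/(mA)$. The first identity and (14) then give
$$\frac{b_m}{a_m}-\rho(u)=\langle R\rangle=(1+o(1))\frac{\rho'(u)^2|w'(u)|}{2mA^2}+O\Big(\frac1{m^{3/2}n^{5/2}u^4}\Big).$$
The error is $O(1/(u\sqrt n))$ times the main term, uniformly in $m$. Since $A\sim n|\rho'(u)|$, the lemma follows. ∎

## B Proof details for Lemma 7

In this appendix demand is exponential, $x=n-\beta\sqrt n$, $\delta=\sqrt n$ and $x^+=x+\delta$. The symbol $G$ refers to level $x$. A path with given endpoints is determined by its set of steps, so geodesics at both levels are almost surely unique.

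The plan is as follows. The curvature of $\bar y$ forces geodesics for the two levels to meet. Once they meet, the increments of $G$ are bounded by stationary sales at level $x^+$, whose law is explicit.

### B.1 Counting jumps

A path *spans* $[a,b]$ if it starts at or before $a$ and ends at or after $b$. For such a path $\gamma$, let $k_\gamma(a,b)$ be the number of its jumps that end in $(a,b]$.

The endpoints of distinct jumps of one path are at least $n$ apart. Hence:

> (★) No two of them lie strictly inside the same jump of another path.

Suppose $\gamma$ and $\gamma'$ span $[a,b]$ and share no vertex in $(a,b]$. Every jump of $\gamma$ that ends in $(a,b]$ ends strictly inside a jump of $\gamma'$. These jumps of $\gamma'$ are distinct by (★), and at most one of them ends after $b$. By symmetry,
$$|k_\gamma(a,b)-k_{\gamma'}(a,b)|\le1. \tag{15}$$

Now let $\gamma,\gamma'$ be geodesics for the same level that span $[a,b]$. Their counts differ by at most $3$. If they share no vertex in $(a,b]$, this follows from (15). Otherwise they coincide between their first and last common vertices $c\le c'$ in $(a,b]$. Each of $(a,c-1]$, $(c-1,c]$ and $(c',b]$ then contributes at most $1$.

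Let $Q(a,b)$ be the number of jumps of the level-$x$ geodesic from $a$ to $b$, minus that of the level-$x^+$ geodesic. It depends only on $d_{a+1},\dots,d_b$. For any geodesics $\gamma$ and $\gamma^+$ at these two levels that span $[a,b]$,
$$|k_\gamma(a,b)-k_{\gamma^+}(a,b)-Q(a,b)|\le6. \tag{16}$$
By (15) and (16), if $Q(a,b)\ge8$, then every such pair shares a vertex in $(a,b]$.

### B.2 Curvature makes geodesics meet

Let $\tau=\min\{b>0:Q(0,b)\ge8\}$. Restarting this stopping rule cuts time into i.i.d. cycles.

Consider the two geodesics from $0$ to $T$. By (16), their jump counts differ by at most $7+6+1=14$ on each cycle, including the last incomplete one. The elementary renewal theorem gives
$$\limsup_T\frac{\mathbb EQ(0,T)}T\le\frac{14}{\mathbb E\tau},$$
with $1/\infty=0$. Using both geodesics as candidate paths at level $x+\delta/2$, we obtain
$$\kappa:=2\bar y(x+\delta/2)-\bar y(x)-\bar y(x+\delta)\le\frac\delta2\cdot\frac{14}{\mathbb E\tau}. \tag{17}$$

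We estimate $\kappa$ from (9). For $\xi\in[x,x^+]$ we have $u(\xi)\sim u\sim\beta/\sqrt n$, and so $\rho'\to-1$ and $w'\sim-2u^{-3}$ on this interval. By (8), the function $\xi\mapsto\rho(u(\xi))$ has first derivative $1/(n+w)$ and second derivative
$$-\frac{w'}{\rho'\,(n+w)^3}\sim-\frac2{n^3u^3}.$$
The correction term in (9) is $(1+o(1))/(n^2u^3)$ at all three levels, so it contributes $o(1/(n^2u^3))$ to $\kappa$. Hence
$$\kappa\sim\frac1{2n^2u^3}\sim\frac1{2\sqrt n\,\beta^3},$$
and (17) gives $\mathbb E\tau=O(n\beta^3)$.

By (10), the interval $[-N+L,-L]$ contains at least $c\log^2n$ disjoint blocks of length $\lceil2\,\mathbb E\tau\rceil$. By Markov's inequality, each block contains an interval with $Q\ge8$ with probability at least $1/2$. These events are independent. Let $\mathcal E$ be the event that at least one of them occurs. Then
$$\mathbb P(\mathcal E^c)\le2^{-c\log^2n}. \tag{18}$$

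### B.3 Comparison with a stationary system

At level $x^+$, give the last $L$ sales the density proportional to $e^{-(y_1+\dots+y_L)}$ on $\{y\ge0:\sum_i y_i\le x^+\}$, and append the next sale $y_n$. The law of $(y_1,\dots,y_n)$ has two parts:

- a density proportional to $e^{-\sum_i y_i}$ on $\{\sum_i y_i<x^+\}$;
- a uniform measure on the face $\{\sum_i y_i=x^+\}$.

This law is exchangeable, so the initial density is stationary. Also, given their total, the $n$ sales are uniform on the simplex.

Start the level-$x^+$ system in this law at time $-N-n$, drive it with the same demands, and let $Y^+$ be its cumulative sales. Then $Y_0^+-Y_{-j}^+\le x^+U_{(j)}$ for $1\le j\le L$, where the $U_{(j)}$ are distributed as the order statistics of $L$ independent uniform variables on $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(\max_j|U_{(j)}-j/L|>\lambda)\le2e^{-2L\lambda^2}$. Since $x^+=x+\sqrt n\le n$,
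$$\Big\|\max_{0\le j\le L}\big(Y_0^+-Y_{-j}^+-jx/n\big)\Big\|_2=O(\sqrt n). \tag{19}$$

Trace (3) for $Y^+$ backward from $0$ until first reaching a time at or before $-N$. The weight of the resulting path $\gamma^+$ equals the increment of $Y^+$, which is a lower bound for every path with the same endpoints. So $\gamma^+$ is a level-$x^+$ geodesic.

We claim that on $\mathcal E$, for all $a\in[-N,-N+L]$ and $0\le j\le L$,
$$G(a,0)-G(a,-j)\le Y_0^+-Y_{-j}^+. \tag{20}$$

Let $\gamma$ be the level-$x$ geodesic from $a$ to $-j$. On $\mathcal E$ it meets $\gamma^+$. Let $c$ be their last common vertex, and let $k$ and $k^+$ be their numbers of jumps after $c$. Each of these jumps of $\gamma$ ends strictly inside a jump of $\gamma^+$ made after $c$. So $k\le k^+$ by (★).

Exchanging the parts of the two paths after $c$ gives
$$G(a,0)\le G(a,c)+(Y_0^+-Y_c^+)-k^+\delta,$$
$$Y_{-j}^+-Y_c^+\le G(a,-j)-G(a,c)+k\delta.$$
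Adding these inequalities proves (20).

### B.4 Bounding the forcing cost

Define
$$Z=\max_{a\in[-N,-N+L],\;0\le j\le L}\big(G(a,0)-G(a,-j)-jx/n\big).$$
We always have $0\le Z\le d_{1-L}+\dots+d_0$. Use (19) and (20) on $\mathcal E$, and use Cauchy–Schwarz with (18) on $\mathcal E^c$. This gives $\|Z\|_2=O(\sqrt n)$.

Reversing time shows that
$$Z'=\max_{b\in[N-L,N],\;0\le j\le L}\big(G(0,b)-G(j,b)-jx/n\big)$$
has the same law as $Z$.

Take $a$ and $b$ in these ranges. If the geodesic from $a$ to $b$ visits $0$, then $\Delta(a,b)=0$. Otherwise it jumps from $-j$ to $n-j$ for some $1\le j\le L$, and
$$\Delta(a,b)=\Big[G(a,0)-G(a,-j)-\frac{jx}n\Big]+\Big[G(0,b)-G(n-j,b)-\frac{(n-j)x}n\Big]\le Z+Z'.$$
Hence $\|\Delta_N\|_2\le2\|Z\|_2=O(\sqrt n)$. ∎
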